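# Nonstationary Contextual Bandits with Heterogeneous Arm Classes: Class Search Scales as $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized recommender must relearn an item's appeal after each change, and must also search for changes it has not yet noticed. Levy, Touitou and Rosenberg (2026) showed that, without contexts, searching across $M$ arm classes can multiply dynamic regret by $\sqrt M$. They left the contextual extension open. We determine how far it can go. Let class $m$ have $K_m$ arms and at most $L_m$ changes, and give each arm a $d$-dimensional linear model for each of $S$ user types. For unit-variance Gaussian noise, budgets $L_m\ge2$ and long horizons, the minimax regret is, up to logarithmic factors,

$$\sqrt{SdT\sum_m (L_m+1)K_m}\;+\;d^{1/4}\sqrt T\sum_m\sqrt{(L_m+1)K_m}.$$

Our main result is the lower bound behind the second term, which also holds for binary rewards. An algorithm that does not know the budgets matches it. Search therefore costs nothing extra for user types, and the fourth root of the feature dimension.

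## 1 Introduction

Contextual bandits model recommendation systems that adapt to each visitor (Li et al., 2010). Preferences in such systems change, and they change at different rates for different items (Xu et al., 2020). For bandits without contexts, Levy et al. (2026) capture this by splitting the arms into $M$ known classes with sizes $K_m$ and change budgets $L_m$. With

$$D=\sum_{m=1}^M(L_m+1)K_m,$$

they obtain regret $\widetilde O(\sqrt{MTD})$. Relearning after changes accounts for $\sqrt{TD}$. The remaining factor $\sqrt M$ is the cost of searching for the class that changed, and they prove it necessary on a balanced family.

Suppose now that each arm has $p$ parameters. Relearning becomes $\sqrt p$ times more expensive, so one might expect the rate $\sqrt{pMTD}$. However, searching only requires noticing that an arm has changed, which may be much easier than estimating its new parameters. For one class, the cost of relearning hides this difference. For many classes it need not. *How does the price of class search grow with the complexity of the reward model?*

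We answer this for $S$ user types and $d$ features, so that $p=Sd$. Define the search difficulty

$$\Phi=\sum_{m=1}^M\sqrt{(L_m+1)K_m},\qquad \sqrt D\le\Phi\le\sqrt{MD}.$$

The minimax regret is $\widetilde\Theta(\sqrt{SdTD}+d^{1/4}\Phi\sqrt T)$. For balanced classes, the overhead over relearning is therefore

$$\max\left\{1,\ \sqrt{M/(S\sqrt d)}\right\}.$$

It disappears when $M\le S\sqrt d$, and no algorithm avoids it beyond that point.

**Summary of contributions.** We prove a class-search lower bound of $\widetilde\Omega(d^{1/4}\Phi\sqrt T)$ for arbitrary class sizes and budgets $L_m\ge 2$ (Theorem 5.2). The usual device of copying a hard instance across orthogonal contexts provably cannot give this bound. We match it with an algorithm that needs neither the budgets nor any distributional assumption on the contexts (Theorem 3.1). The lower bounds cover Gaussian and binary rewards. The upper bound covers all sub-Gaussian noise when $d=1$; for $d>1$ it assumes Gaussian noise of known variance.

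### 1.1 Related Work

**Localized nonstationarity.** The closest work is Levy et al. (2026), whose setting corresponds to $S=d=1$. We take from it the class model, class-wise resets, and the distinction between relearning and search. Xu et al. (2020) and Ding et al. (2020) study arm-specific changes in linear models. The bound of Xu et al. is proved for global restarts and contains a term of order $d\sqrt{KT(L+1)}$, where $L$ counts all changes.

**Global nonstationarity with contexts.** Chen et al. (2019) and Wei and Luo (2021) adapt to unknown global budgets using randomly scheduled checks of many lengths, an idea due to Auer et al. (2019). Our audits follow this line, including the use of detected resets to set the checking rate. Suk and Kpotufe (2023) treat nonparametric rewards, and Hu et al. (2026) treat linear rewards with a known path length. These works do not use class-specific budgets.

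**Testing versus estimation.** In regression, detecting a dense signal can take about $\sqrt d$ times fewer samples than estimating it (Baraud, 2002; Ingster et al., 2010). Foster et al. (2019) use this gap for model selection in bandits. Kong et al. (2020) use it to estimate the optimal policy's value, and their $\sqrt d$ sample lower bound for adaptive learners is the closest precedent for our Lemma 5.3. Our quadratic test is a relative of the test of Chow (1960). Our accuracy scales come from SupLinRel and SupLinUCB (Auer, 2002; Chu et al., 2011).

## 2 Preliminaries

**Heterogeneous nonstationary contextual bandits.** There are $K\ge2$ arms in known classes $\mathcal A_1,\dots,\mathcal A_M$ of sizes $K_m$. The context at round $t$ consists of a type $z_t\in[S]$ and features $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. Each *cell* $(a,z)$, that is, each pair of an arm and a type, has a parameter $\theta_{a,z}(t)$ of norm at most one. Arm $a$ has mean

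$$\mu_a(t)=\langle x_t,\theta_{a,z_t}(t)\rangle .$$

The case $S=1$ is the disjoint linear model of Li et al. (2010). The case $d=1$, $x_t=1$ is the tabular model with $S$ contexts.

Round $t$ is a *change round* of class $m$ if a parameter of one of its arms differs from its value at $t-1$. Change rounds cut the horizon into the *stationary segments* of the class. An instance is *admissible* if every class $m$ has at most $L_m$ change rounds.

**Online interaction protocol.** Contexts and parameters are fixed in advance. At round $t$ the learner sees $(z_t,x_t)$, plays $a_t$, and observes a reward $R_t$ with mean $\mu_{a_t}(t)$ and independent noise. *Gaussian rewards* have $\mathcal N(0,1)$ noise. *Binary rewards* take values $\pm1$.

**Dynamic regret.** We bound the expectation of

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_a\mu_a(t)-\mu_{a_t}(t)\Big).$$

**Additional notation.** Let $\Lambda=4\log(2KT)$ and $\|x\|_V^2=x^\top Vx$. For the upper bound we assume that $T$ is a power of two; padding with rounds where $x_t=0$ affects only constants. A *dyadic interval* of level $\ell$ is a set $\{i2^\ell+1,\dots,(i+1)2^\ell\}\subseteq[T]$. There are $H=1+\log_2T\le\Lambda/2$ levels.

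## 3 The CAT Algorithm and Main Results

The *Cascade of Audited Trackers* (CAT) keeps one tracker for each class $m$ and each accuracy $\epsilon_j=2^{-j}$, $1\le j\le\log_2T$. A tracker may be offered a round together with a set of *active* arms from its class. It then either *claims* the round and plays an active arm, or reports a prediction for every active arm. Only the claiming tracker sees the reward.

We describe the tracker with accuracy $\epsilon$ for a class of $k$ arms. It works in phases $e=1,2,\dots$ and uses

$$w=\frac{\epsilon}{16\sqrt\Lambda},\qquad h=\frac{144\Lambda\sqrt d}{\epsilon^2},\qquad p_e=\min\left\{\frac1k,\sqrt{\frac{eh}{kT}}\right\}.$$

**Mechanism 1: training.** Each cell $c$ has a set $F_c$ of training rounds, empty at the start of a phase. Put

$$V_c=\mathrm{Id}+\sum_{s\in F_c}x_sx_s^\top,\qquad \hat\theta_c=V_c^{-1}\sum_{s\in F_c}x_sR_s.$$

On an offered round, suppose that some active arm has $\|x_t\|_{V_{a,z_t}^{-1}}>w$. The tracker then plays the first such arm $a$ and adds $t$ to $F_{a,z_t}$. Otherwise the round is *confident*, and each active arm gets the prediction $\hat\mu_a(t)=\langle x_t,\hat\theta_{a,z_t}\rangle$.

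**Mechanism 2: audits.** At the start of every round $t$, offered or not, the tracker considers each type $z$ with no running audit. It goes through the dyadic intervals starting at $t$, longest first. Each receives an independent *mark*, which equals any given arm of the class with probability $p_e$ and is blank otherwise. The first nonblank mark, say $a$ on $I$, launches an audit of $(a,z)$ on $I$.

During this audit, the tracker claims every confident round of type $z$ on which $a$ is active, and plays $a$. These *audit rounds* never enter a training set. On confident rounds that no audit claims, the tracker reports its predictions.

**Mechanism 3: the test.** When an audit of $c=(a,z)$ reaches the end of its interval, let $A$ be its set of audit rounds. If $A$ is empty, nothing happens. Otherwise stack the features and rewards of $F_c\cup A$ into $X$ and $R$, and compute the pooled estimate

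$$U=\mathrm{Id}+X^\top X,\qquad\tilde\theta=U^{-1}X^\top R .$$

A subscript $A$ keeps only the rows in $A$. Let $\Pi$ be the orthogonal projection onto the column space of $X_A$, and set

$$G=\Pi\,(\mathrm{Id}-XU^{-1}X^\top)_A,\qquad \chi=\|GR\|^2-\|G\|_F^2 .$$

The test *fires* if

$$\max_{t\in A}|\hat\mu_a(t)-\langle x_t,\tilde\theta\rangle|>\epsilon/4\qquad\text{or}\qquad\chi>9\Lambda\sqrt d. \tag{1}$$

The first condition detects audit data that move the fit. The second detects audit data that the fit does not explain. If a test fires, the tracker erases all its training sets, cancels its audits, and starts a new phase in the next round.

**Action selection policy.** Each round proceeds as follows.

> **Algorithm 1 (CAT), round $t$.**
> 1. Every tracker launches its audits. Let $B_1$ be the set of all arms.
> 2. For $j=1,\dots,\log_2T$:
>    - For $m=1,\dots,M$, offer the round to tracker $(j,m)$ with active set $B_j\cap\mathcal A_m$. If it claims the round, go to step 4.
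>    - Set $B_{j+1}=\{a\in B_j:\hat\mu_a(t)\ge\max_{b\in B_j}\hat\mu_b(t)-2\epsilon_j\}$.
> 3. Play any remaining arm and discard the reward.
> 4. Every tracker tests its audits that end at $t$.

**Theorem 3.1 (Dynamic regret of CAT).** There is an absolute constant $C_0$ such that, on every admissible instance with Gaussian rewards,

$$\mathbb E[\mathrm{Regret}_T]\le C_0\left(\Lambda\sqrt{SdTD}+\Lambda^{5/2}d^{1/4}\Phi\sqrt T\right).$$

If $d=1$, the bound holds for any independent 1-sub-Gaussian noise, and in particular for rewards in $[-1,1]$.

## 4 Dynamic Regret Analysis

We reduce regret to the costs of individual trackers and split each cost into three terms. The lemmas are proved in Appendix A.

### 4.1 Foundations: The Cascade and the Test

A tracker *errs* at round $t$ if it reports a prediction with $|\hat\mu_a(t)-\mu_a(t)|>\epsilon$. The *cost* $C_{j,m}$ is the number of rounds on which tracker $(j,m)$ claims or errs. Its *input* is the sequence of rounds offered to it, with their active sets. For the analysis, presample a private noise array $(\eta_{a,t})$ and private marks for each tracker.

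**Lemma 4.1 (Cascade).** Each tracker's input is independent of its own noise and marks. For every integer $0\le j_0\le\log_2T$,

$$\mathrm{Regret}_T\le4\cdot2^{-j_0}T+\sum_{j=1}^{j_0}\sum_m8\epsilon_jC_{j,m}.$$

Now fix one tracker, write $L$ for the budget of its class, and condition on its input.

**Lemma 4.2 (The test is sound and powerful).** There is an event $\mathcal C$ of probability at least $1-1/T$, determined by the tracker's noise, on which the following hold for all values of the marks.

1. A test fires only if the class has changed since the phase began. Hence there are at most $L+1$ phases.
2. Suppose an audit of $(a,z)$ is completed inside one stationary segment, and $|\hat\mu_a(t)-\mu_a(t)|>\epsilon$ on at least $h$ of its audit rounds. Then its test fires.

Part 2 is the source of the saving, since $h$ scales with $\sqrt d$. It holds even if the training data straddle undetected changes, and even if wrong predictions form a tiny fraction of the audit.

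### 4.2 The Three-Term Cost Decomposition

Call round $t$ *covered* if an audit for type $z_t$ is running. Every round that contributes to the cost is a training round, a covered round, or an uncovered error.

**Lemma 4.3 (Bounding the three terms).** Conditional on any noise array in $\mathcal C$:

1. There are at most $128\Lambda^2(L+1)kSd/\epsilon^2$ training rounds.
2. The expected number of covered rounds is at most $H\sqrt{(L+1)kTh}$.
3. The expected number of uncovered errors is at most $9H(L+1)kSh+4H\sqrt{(L+1)kTh}$.

**Proof intuition.** About every $h$ errors on one cell fill an interval whose audit would end the phase. That audit is launched with probability $p_e$, so a phase sees about $h/p_e$ errors. A detection on any type resets all types, which is why $S$ is absent from the square-root terms.

### 4.3 Synthesis: Summing over Trackers

*Proof of Theorem 3.1.* The failure of $\mathcal C$ adds at most one to the expected cost. Substituting $h$ and $H\le\Lambda/2$ in Lemma 4.3 gives

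$$\mathbb E[C_{j,m}]\le\frac{777\Lambda^2Sd(L_m+1)K_m}{\epsilon_j^2}+\frac{30\Lambda^{3/2}d^{1/4}\sqrt{(L_m+1)K_mT}}{\epsilon_j}.$$

By Lemma 4.1,

$$\mathbb E[\mathrm{Regret}_T]\le4\cdot 2^{-j_0}T+16\cdot777\,\Lambda^2SdD\,2^{j_0}+240\,j_0\Lambda^{3/2}d^{1/4}\Phi\sqrt T .$$

If $T<\Lambda^2SdD$, the trivial bound $2T$ proves the theorem. Otherwise take the largest $j_0$ with $2^{j_0}\le\sqrt{T/(\Lambda^2SdD)}$, and use $j_0\le\Lambda$. ∎

## 5 Lower Bound

Both bounds below hold for Gaussian and for binary rewards. They apply to randomized learners that know the budgets.

**Within-class difficulty: relearning.** The first bound repeats the direct-sum construction of Levy et al. (2026) on $Sd$ separate contexts.

**Theorem 5.1 (Relearning lower bound).** If all $L_m\ge2$ and $T\ge Sd^2D$, every learner has an admissible instance with

$$\mathbb E[\mathrm{Regret}_T]\ge\tfrac1{48}\sqrt{SdTD}.$$

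**Cross-class exploration: the price of testing.** Orthogonal contexts cannot make search harder. If every $x_t$ is a coordinate vector, the learner may treat the coordinate as part of the type. Theorem 3.1 with $d=1$ then gives regret $\widetilde O(\sqrt{SdTD}+\Phi\sqrt T)$. Our main bound instead uses features spread over the hypercube.

**Theorem 5.2 (Class-search lower bound).** Let $\lambda=1+\log(2T)$. There is an absolute constant $c_0>0$ such that, if all $L_m\ge2$ and $T\ge d^{3/2}\Phi^2$, every learner has an admissible instance with

$$\mathbb E[\mathrm{Regret}_T]\ge c_0\,(d/\lambda)^{1/4}\,\Phi\sqrt T .$$

The proof rests on the following lemma. Let $\nu$ be the law $\mathcal N(0,\Delta^2\mathrm{Id})$ conditioned on the centered ball of radius $1/2$.

**Lemma 5.3 (A random direction stays hidden).** Take one type and i.i.d. features uniform on $\{\pm d^{-1/2}\}^d$. Fix an arm $a$, an interval $W$, and all parameters except the parameter $\vartheta$ that $a$ has throughout $W$. Let $N$ count the pulls of $a$ in $W$. Write $P_0$ for the law with $\vartheta=0$, and $P_\nu$ for the law with $\vartheta\sim\nu$. For every learner and every integer $n\ge d^{3/2}$,

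$$P_\nu(N>n)\le P_0(N>n)+6n\Delta^2\sqrt{\lambda/d}.$$

**Intuition.** Arms normally have parameter zero. Occasionally one receives a random parameter for a short window, which is worth about $\Delta$ per round. We choose window lengths so that the learner can afford about $n\approx T/\Phi^2$ pulls per arm per window. By the lemma, $\Delta^2\approx\sqrt{d/\lambda}\,/n$ goes unnoticed, even though the learner chooses which contexts to probe. The regret is then of order $T\Delta$.

**Tightness and minimax implications.** Theorems 3.1, 5.1 and 5.2 combine as follows.

**Corollary 5.4.** Suppose all $L_m\ge2$ and $T\ge\max\{Sd^2D,\,d^{3/2}\Phi^2\}$. For Gaussian rewards, and for binary rewards when $d=1$, the minimax regret is

$$\widetilde\Theta\big(\sqrt{SdTD}+d^{1/4}\Phi\sqrt T\big),$$

whether or not the budgets are known.

For balanced classes, where $\Phi=\sqrt{MD}$, this gives the following rates.

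| Model for each arm | Minimax regret | Search overhead |
|---|---|---|
| No contexts | $\sqrt{MTD}$ | $\sqrt M$ |
| $p$ tabular contexts | $\sqrt{(p+M)TD}$ | $\sqrt{1+M/p}$ |
| $p$ linear features | $\sqrt{(p+M\sqrt p)TD}$ | $\sqrt{1+M/\sqrt p}$ |

Up to $M$ tabular contexts thus come free with the bound of Levy et al. The last two models are equally hard for one class, yet they differ by a factor $p^{1/4}$ once $M\ge p$.

**Proof architecture.** Classes receive windows of different lengths and change independently, which handles arbitrary imbalance. In Lemma 5.3 the information gained grows quadratically with the number of pulls. We therefore change measure only over the first $n$ pulls of a window, and control that information through the posterior mean. The proofs are in Appendix B.

## 6 Discussion and Future Work

With contexts, the two costs identified by Levy et al. follow different laws. Relearning is governed by estimation and pays for all $Sd$ parameters. Search is governed by testing and pays only for $\sqrt d$.

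Three questions remain. First, for $d>1$ our test uses the noise variance to center $\chi$, and we have not shown that $d^{1/4}$ is attainable with unknown variances or binary rewards. Second, our lower bounds do not cover short horizons or budgets $L_m\le1$. Third, it would be useful to know which testing problem determines the search cost for general function classes.

### AI use statement

This paper was written by an AI system.

## Appendix A: Proofs for Section 4

### A.1 The cascade

*Proof of Lemma 4.1.* The tracker and arm used at round $t$ are determined by the marks and by noise from earlier rounds. Private noise arrays therefore give the interaction its correct law.

Order the trackers lexicographically. A tracker's behavior is a function of its input, noise and marks. Its input is a function of the behavior of earlier trackers. By induction, the input depends only on the private randomness of earlier trackers.

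Fix a round. Suppose that $B_j$ contains an optimal arm and that no tracker of scale $j$ claims or errs. Then this optimal arm survives to $B_{j+1}$, and every arm in $B_{j+1}$ has gap at most $4\epsilon_j=8\epsilon_{j+1}$. All gaps in $B_1$ are at most $2\le8\epsilon_1$.

If $j\le j_0$ is the first scale with a claim or an error, the played arm lies in $B_j$ and has gap at most $8\epsilon_j$. If there is no such scale, its gap is at most $4\cdot2^{-j_0}$. Summing over rounds proves the lemma. ∎

### A.2 The test

For each $\phi\in[T]$, define the *frozen run from $\phi$* as the tracker started afresh at $\phi$, with audits and resets disabled. Levy et al. (2026) use a similar auxiliary execution.

The training rounds and confident rounds of a frozen run depend only on the input. An actual phase starting at $\phi$ has the same training rounds, confident rounds and predictions for as long as it lasts. This is because training takes priority over audits and never uses their data.

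*Proof of Lemma 4.2.*

**Step 1: Define the event.** Fix $\phi$, a cell $(a,z)$ and a dyadic interval $I\subseteq[\phi,T]$. The frozen run determines the sets $F_c$ and $A$ that a completed audit on $I$ would use. Thus $X$, $U$ and $G$ are deterministic. Assume $A\ne\emptyset$.

Write $R=\mu+\eta$, and put $\bar\theta=U^{-1}X^\top\mu$ and $v=G\mu$. The matrix $G$ has rank at most $d$. Its operator norm is at most one, because $0\preceq XU^{-1}X^\top\preceq\mathrm{Id}$.

For $t\in A$, the noise part of $\hat\mu_a(t)$ is a linear form in $\eta$. Its coefficient vector has norm at most $\|x_t\|_{V^{-1}}\le w$, where $V$ is the matrix $V_c$ at round $t$. Since $U\succeq V$, the same bound holds for $\langle x_t,\tilde\theta-\bar\theta\rangle$.

Let $\mathcal C$ be the event that, for all these choices, both noise parts are at most $\sqrt{2\Lambda}\,w$ in absolute value, and

$$|\langle v,G\eta\rangle|\le\sqrt{2\Lambda}\,\|v\|,\qquad\big|\|G\eta\|^2-\|G\|_F^2\big|\le4\Lambda\sqrt d. \tag{2}$$

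Each linear bound fails with probability at most $2\exp(-\Lambda)$. For the quadratic bound we use Lemma 1 of Laurent and Massart (2000): if $\alpha_i\ge0$ and the $g_i$ are independent standard normals, then

$$\Big|\sum_i\alpha_i(g_i^2-1)\Big|\le2\|\alpha\|_2\sqrt\Lambda+2\|\alpha\|_\infty\Lambda$$

with probability at least $1-2\exp(-\Lambda)$. Apply this to the eigenvalues of $G^\top G$.

If $d=1$, then $\|G\eta\|^2=\langle g,\eta\rangle^2$ for a vector with $\|g\|=\|G\|_F\le1$. In that case the quadratic bound needs only sub-Gaussian tails, as do the linear bounds.

Each of the four families of inequalities is indexed by $\phi$, an arm, a round of $A$ and a level. Hence $\mathbb P(\mathcal C^c)\le8KT^3\exp(-\Lambda)\le1/T$.

**Step 2: Relate the statistic to the bias.** Expand $\|v+G\eta\|^2$ and use (2), together with $2\sqrt{2\Lambda}\|v\|\le\|v\|^2/2+4\Lambda$. This gives

$$\tfrac12\|v\|^2-8\Lambda\sqrt d\le\chi\le\tfrac32\|v\|^2+8\Lambda\sqrt d. \tag{3}$$

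Suppose the cell has a constant parameter $\theta$ on $I$. Then $(\mu-X\bar\theta)_A=X_A(\theta-\bar\theta)$ lies in the range of $\Pi$, so

$$v=X_A(\theta-\bar\theta). \tag{4}$$

No assumption on the means of the training rounds is needed here. Note also that $(1+\sqrt{2\Lambda})w\le\epsilon/8$, since $\Lambda>5$.

**Step 3: Prove soundness.** If the class has not changed since $\phi$, then $\mu=X\theta$ and $\theta-\bar\theta=U^{-1}\theta$. By (4), $\|v\|^2\le\theta^\top U^{-1}\theta\le1$. Thus $\chi\le9\Lambda\sqrt d$ by (3).

For $t\in A$, the biases $|x_t^\top U^{-1}\theta|$ and $|x_t^\top V^{-1}\theta|$ are at most $w$, by Cauchy–Schwarz. Both $\langle x_t,\tilde\theta\rangle$ and $\hat\mu_a(t)$ are therefore within $\epsilon/8$ of $\mu_a(t)$. Neither condition in (1) holds.

**Step 4: Prove power.** Under the hypothesis of part 2, suppose that the first condition in (1) fails. On each of the at least $h$ audit rounds with a wrong prediction,

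$$|\langle x_t,\theta-\bar\theta\rangle|\ge|\mu_a(t)-\hat\mu_a(t)|-\frac\epsilon4-\frac\epsilon8>\frac\epsilon2 .$$

By (4), $\|v\|^2\ge h\epsilon^2/4=36\Lambda\sqrt d$. By (3), $\chi\ge10\Lambda\sqrt d$, so the test fires. ∎

### A.3 The three terms

*Proof of Lemma 4.3.* Only the marks remain random. Index them independently by phase, type and dyadic interval. While a phase starting at $\phi$ lasts, its audits for type $z$ run exactly on the maximal dyadic subintervals of $[\phi,T]$ that have a nonblank type-$z$ mark.

**Step 1: Count training rounds.** Each training round multiplies $\det V_c$ by more than $1+w^2$, and $\det V_c\le(1+T)^d$. One cell therefore has at most

$$\frac{2d\log(1+T)}{w^2}\le\frac{128\Lambda^2d}{\epsilon^2}$$

training rounds per phase. There are $kS$ cells and at most $L+1$ phases.

**Step 2: Count covered rounds.** The phase index at the start of a dyadic interval is determined by marks of intervals that start earlier. So, for a given type, an audit is launched on that interval with probability at most $kp_{L+1}$. Each round belongs to $H$ dyadic intervals. The expected count is at most $HTkp_{L+1}\le H\sqrt{(L+1)kTh}$.

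**Step 3: Charge uncovered errors to intervals.** Fix $e\le L+1$ and condition on the marks of earlier phases. They determine whether phase $e$ occurs and, if so, its first round $\phi$. Let $\psi$ be its random last round.

For $c=(a,z)$, let $Z_c$ be the set of confident type-$z$ rounds of the frozen run from $\phi$ on which $a$ is active and $|\hat\mu_a(t)-\mu_a(t)|>\epsilon$. These sets do not depend on the marks of phase $e$.

Each uncovered error $t\in[\phi,\psi]$ lies in some $Z_c$. Cells with $|Z_c|<h$ account for at most $kSh$ errors. In the other cases, charge $t$ to $(c,I)$, where $I$ is the smallest dyadic interval containing $t$ with $|Z_c\cap I|\ge h$. The half of $I$ containing $t$ has fewer than $h$ points of $Z_c$. Each pair is therefore charged at most $2h$ times.

Call $I$ a *boundary* interval if it contains $\phi$, $\psi$, or a change round in $[\phi,\psi]$. Summed over all phases, there are at most $3H(L+1)$ boundary intervals. Together with the cells having $|Z_c|<h$, they account for at most $7H(L+1)kSh$ errors.

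Every other charged interval lies strictly between $\phi$ and $\psi$, inside one stationary segment. Call such intervals *interior*.

**Step 4: Count charged interior pairs.** Fix a level and condition also on the phase-$e$ marks at higher levels. Call $((a,z),I)$ a *target* if:

- $I\subseteq[\phi,T]$ has this level and lies in one stationary segment;
- $|Z_{a,z}\cap I|\ge h$;
- every larger dyadic subinterval of $[\phi,T]$ containing $I$ has a blank type-$z$ mark.

The targets are fixed under this conditioning. Every charged interior pair of this level is a target, since the round charged to it is uncovered.

A target is *hit* if the type-$z$ mark of $I$ equals $a$. In that case the phase either ends before $\max I$ or completes this audit, which fires by Lemma 4.2. Either way, $\psi\le\max I$.

List the intervals of this level from left to right as $I_1,I_2,\dots$, and let $I_i$ carry $n_i$ targets. If $I_i$ is interior, no target on $I_1,\dots,I_i$ is hit. A single mark that could hit $r$ targets misses them all with probability $1-rp_e\le\exp(-rp_e)$, and different marks are independent. The expected number of charged interior pairs at this level is therefore at most

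$$\sum_in_i\exp\big(-p_e(n_1+\dots+n_i)\big)\le\int_0^\infty\exp(-p_eu)\,du=\frac1{p_e}.$$

Summing over levels and phases, the expected number of errors charged to interior pairs is at most

$$2hH\sum_{e=1}^{L+1}\frac1{p_e}\le2hH\left((L+1)k+2\sqrt{(L+1)kT/h}\right).$$

Adding the bound from Step 3 proves part 3. ∎

## Appendix B: Proofs for Section 5

Both theorems are proved by bounding the average regret over a distribution of admissible instances. Throughout, $q_m=\lfloor L_m/2\rfloor$. Since $L_m\ge2$, we have $q_m\ge(L_m+1)/4$.

### B.1 Auxiliary lower-bound tool

*Proof of Lemma 5.3.* Fix the learner's random seed.

**Step 1: Truncate the experiment.** For binary rewards, keep the prior $\nu$. For Gaussian rewards, replace it by $\mathcal N(0,\Delta^2\mathrm{Id})$. By Markov's inequality, this changes probabilities by at most $4d\Delta^2$.

Let $Q$ be the law of the experiment in which only the first $n$ pulls of $a$ in $W$ use $\vartheta$, and later pulls in $W$ use parameter zero. This modification does not affect the probability of $\{N>n\}$.

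Under $Q$, the posterior of $\vartheta$ changes only at those first $n$ pulls. Let $u_i$ and $\Sigma_i$ be its mean and covariance after the $i$th pull, held constant if there are no further pulls. Then $(u_i)$ is a martingale with $u_0=0$.

**Step 2: Analyze one pull.** Let $y$ be the feature vector at pull $i+1$, and put $b=\langle y,u_i\rangle$. We claim that, conditional on everything observed before the reward $R$ of this pull:

- the KL divergence between the laws of $R$ under $Q$ and $P_0$ is at most $b^2+\Delta^4/4$;
- the expectation of $\|u_{i+1}-u_i\|^2$ is at most $2\Delta^4$.

For Gaussian rewards the posterior is Gaussian, with $\Sigma_i\preceq\Delta^2\mathrm{Id}$. Put $s=y^\top\Sigma_iy\le\Delta^2$, so that $R\sim\mathcal N(b,1+s)$. The divergence is

$$\tfrac12\big(b^2+s-\log(1+s)\big)\le b^2/2+s^2/4.$$

The increment is $\Sigma_iy(R-b)/(1+s)$, whose second moment is $\|\Sigma_iy\|^2/(1+s)\le\Delta^4$.

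For binary rewards, $R$ has mean $b$ with $|b|\le1/2$, so the divergence is at most $b^2$. We use the inequality of Brascamp and Lieb (1976): a density proportional to the $\mathcal N(0,\Delta^2\mathrm{Id})$ density times a log-concave function has covariance at most $\Delta^2\mathrm{Id}$. The indicator of the ball and the likelihood factors $1+R\langle y,\vartheta\rangle$ are log-concave, so again $\Sigma_i\preceq\Delta^2\mathrm{Id}$. Bayes' rule gives the increment $R\,\Sigma_iy/(1+Rb)$. Its second moment is $\|\Sigma_iy\|^2/(1-b^2)\le2\Delta^4$.

This proves the claim. Martingale increments are orthogonal, so $\mathbb E_Q\|u_i\|^2\le2i\Delta^4$.

**Step 3: Control the choice of context.** For fixed $u\ne0$, Hoeffding's inequality gives

$$\mathbb P\Big(\max_{t\le T}\langle x_t,u\rangle^2>r\Big)\le2T\exp\Big(-\frac{rd}{2\|u\|^2}\Big).$$

Integrating the tail yields $\mathbb E\max_t\langle x_t,u\rangle^2\le2\lambda\|u\|^2/d$.

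The vector $y$ is one of the feature vectors that arrive after the $i$th pull. These are i.i.d. and independent of the history up to that pull. Therefore

$$\mathbb E_Q\big[\mathbf 1\{N>i\}\,b^2\big]\le\frac{2\lambda}d\,\mathbb E_Q\|u_i\|^2\le\frac{4\lambda i\Delta^4}d .$$

**Step 4: Sum over pulls.** By the chain rule and $n\ge d$,

$$\mathrm{KL}(Q\|P_0)\le\frac{2\lambda n^2\Delta^4}d+\frac{n\Delta^4}4\le\frac{3\lambda n^2\Delta^4}d .$$

Pinsker's inequality bounds the total variation distance by $2n\Delta^2\sqrt{\lambda/d}$. Since $n\ge d^{3/2}$, the error $4d\Delta^2$ from Step 1 is at most $4n\Delta^2\sqrt{\lambda/d}$. Adding the two proves the lemma. ∎

### B.2 The relearning bound

*Proof of Theorem 5.1.* Put

$$D'=\sum_mq_mK_m\in[D/4,D],\qquad r=\Big\lfloor\frac T{SdD'}\Big\rfloor\ge d,\qquad\Delta=\frac1{\sqrt{8r}}.$$

Give class $m$ a total of $q_m$ blocks, with all blocks disjoint. In each of its blocks, every pair of a type $z$ and a coordinate vector appears $n=K_mr$ times. Together the blocks occupy $SdD'r\in[T/2,T]$ rounds.

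Independently for each class-$m$ block, type $z$ and coordinate $i$, draw a uniform arm $a\in\mathcal A_m$ and a uniform sign. During the block, set coordinate $i$ of $\theta_{a,z}$ to $\pm\Delta$ accordingly. All other entries are zero. Norms are at most $\Delta\sqrt d\le1$, and class $m$ has at most $2q_m\le L_m$ change rounds.

Fix one block and context, and condition on all other draws. Let $N_a$ count the pulls of $a$ on these $n$ rounds. Let $P_{a,\pm}$ denote the possible laws, and let $P_0$ be the law with this perturbation removed.

In both reward models, one pull contributes divergence at most $\Delta^2$. The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) gives $\mathrm{KL}(P_0\|P_{a,\pm})\le\Delta^2\,\mathbb E_0N_a$. By Pinsker's inequality and Cauchy–Schwarz, the learner's expected reward on these rounds is

$$\frac\Delta{2K_m}\sum_a\big(\mathbb E_{a,+}N_a-\mathbb E_{a,-}N_a\big)\le\frac{\Delta^2n}{K_m}\sum_a\sqrt{\frac{\mathbb E_0N_a}2}\le\Delta^2n\sqrt{\frac r2}=\frac{\Delta n}4 .$$

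Since $K\ge2$, the best arm earns $\Delta n/2$ in expectation. The total regret is thus at least $\Delta T/8$. Finally, $\Delta^2\ge SdD/(32T)$, which gives the theorem. ∎

### B.3 The class-search bound

*Proof of Theorem 5.2.* Let $\kappa=2^{-16}$ and $\rho_m=\sqrt{(L_m+1)K_m}$.

Suppose first that $\rho_m>\kappa^2\Phi$ for some $m$, so that $\sqrt D\ge\kappa^2\Phi$. Apply Theorem 5.1 with one type and $\lfloor\sqrt d\rfloor\ge\sqrt d/2$ coordinates. Its horizon condition holds because $T\ge d^{3/2}\Phi^2\ge dD$, and it gives the claimed bound. From now on assume $\rho_m\le\kappa^2\Phi$ for all $m$.

**Step 1: Choose the parameters.** Set

$$\pi_m=\frac{\rho_m}{2\Phi},\qquad n=\Big\lceil\frac{2T}{\kappa\Phi^2}\Big\rceil,\qquad\tau_m=\Big\lceil\frac{\kappa K_mn}{\pi_m}\Big\rceil,\qquad\Delta^2=\frac{\kappa\sqrt{d/\lambda}}{6n}.$$

Then $\sum_m\pi_m=1/2$ and $d^{3/2}\le n\le4T/(\kappa\Phi^2)$. Using $\pi_m\le\kappa^2/2$ and $K_m\le\rho_m^2$, we obtain

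$$n\le\kappa\tau_m,\qquad\frac{\pi_m\tau_m}{K_mn}\le2\kappa,\qquad\tau_m\le\frac{16TK_m}{\Phi\rho_m}\le16\kappa^2T\le\frac T2, \tag{5}$$

and

$$\frac{\pi_mT}{\tau_m}\le\frac{\pi_m^2T}{\kappa K_mn}\le\frac{L_m+1}8\le\frac{q_m}2. \tag{6}$$

The conditioning that defines $\nu$ removes mass at most $4d\Delta^2\le\kappa$. For a unit vector $x$ and $\vartheta\sim\nu$, rotation invariance and Cauchy–Schwarz give

$$\mathbb E\langle x,\vartheta\rangle=0,\qquad\mathbb E\langle x,\vartheta\rangle^2\le\Delta^2,\qquad\mathbb E\max\{\langle x,\vartheta\rangle,0\}\ge\frac\Delta{\sqrt{2\pi}}-\Delta\sqrt\kappa\ge\frac\Delta4. \tag{7}$$

**Step 2: Construct the instance.** Use one type and i.i.d. features uniform on $\{\pm d^{-1/2}\}^d$. For each class $m$, lay out $\lfloor T/\tau_m\rfloor$ consecutive windows of length $\tau_m$, starting at round 1.

Each window $W$ independently draws a vector $\vartheta_W\sim\nu$ and a selector $\xi_W$. The selector equals each arm of the class with probability $\pi_m/K_m$, and is blank otherwise.

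Call $W$ *open* if fewer than $q_m$ earlier windows of its class have nonblank selectors. If $W$ is open and $\xi_W=a$, then $a$ is *awake* on $W$ and has parameter $\vartheta_W$ there. All other parameters are zero.

Class $m$ has at most $2q_m\le L_m$ change rounds, so the instance is admissible. By (6) and Markov's inequality, every window is open with probability at least $1/2$.

**Step 3: Bound the optimal reward from below.** By (5), each of the first $\lceil T/2\rceil$ rounds lies in a window of every class. Classes are independent, so on such a round some arm is awake with probability at least $1-\exp(-1/4)\ge1/5$.

Condition on the selectors and features. Let $a$ be awake, and let $a'$ be any other arm. Then $\mu_{a'}(t)$ is centered and independent of $\mu_a(t)$. Jensen's inequality and (7) give $\mathbb E\max\{\mu_a(t),\mu_{a'}(t)\}\ge\Delta/4$. When no arm is awake, the maximum is zero. Hence

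$$\mathbb E\sum_t\max_a\mu_a(t)\ge\frac{T\Delta}{40}. \tag{8}$$

**Step 4: Show that awake arms are rarely played.** Let $Y$ be the number of rounds on which the learner plays an awake arm. Fix a class-$m$ window $W$ and an arm $a\in\mathcal A_m$, and let $N_{a,W}$ count the pulls of $a$ in $W$.

Let $\mathbb E_a$ denote expectation given that $W$ is open and $\xi_W=a$. Let $\mathbb E_0$ denote expectation given that $W$ is open and $\xi_W$ is blank. Up to the end of $W$, all parameters other than that of $a$ on $W$ have the same law in both cases. They are also independent of $\vartheta_W$ and of the features.

We may therefore apply Lemma 5.3 conditionally on those parameters, and then average. Its error term equals $\kappa$. Markov's inequality and (5) yield

$$\mathbb E_aN_{a,W}\le n+\tau_m\Big(\frac{\mathbb E_0N_{a,W}}n+\kappa\Big)\le2\kappa\tau_m+\frac{\tau_m}n\,\mathbb E_0N_{a,W}.$$

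The selector is independent of whether $W$ is open, and it is blank with probability at least $1/2$. Thus $\mathbb P(W\text{ open})\,\mathbb E_0N_{a,W}\le2\,\mathbb EN_{a,W}$. Using (5) again,

$$\mathbb EY=\sum_{m,W,a}\mathbb P(W\text{ open})\frac{\pi_m}{K_m}\,\mathbb E_aN_{a,W}\le2\kappa T\sum_m\pi_m+4\kappa\sum_{m,W,a}\mathbb EN_{a,W}\le5\kappa T .$$

The last step holds because each round is counted in at most one $N_{a,W}$.

**Step 5: Combine the bounds.** Only awake arms have nonzero means. The expected number of awake arms in any round is at most $\sum_m\pi_m=1/2$. By Cauchy–Schwarz and (7),

$$\mathbb E\sum_t\mu_{a_t}(t)\le\Big(\mathbb EY\cdot\mathbb E\sum_{t,a}\mu_a(t)^2\Big)^{1/2}\le T\Delta\sqrt{5\kappa/2}\le\frac{T\Delta}{80}.$$

Subtract this from (8), and use $n\le4T/(\kappa\Phi^2)$:

$$\mathbb E[\mathrm{Regret}_T]\ge\frac{T\Delta}{80}\ge\frac\kappa{400}\,(d/\lambda)^{1/4}\,\Phi\sqrt T .$$

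Some fixed instance in the support has at least this regret. ∎
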